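\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Regret Bound for\\ Group-Fair Online Allocation in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When tasks take random amounts of time, fairness among several groups requires dividing a time budget $B$ while learning how productive each group is. For this problem, Cayci, Gupta and Eryilmaz proposed a dual algorithm, {\tt OLUM}, with a parameter $V$ and a regret bound of $O(\sqrt{\log(B)/B}+V/B+1/V)$. We give a short, self-contained proof that uses Hoeffding's inequality and one telescoping sum. It needs no stability estimate for the dual variables, no renewal theorem, and no description of the optimal offline policy. It also yields the stronger bound $O(V/B+1/V)$, against all causal policies. Like the original proof, it takes the auxiliary variables of the algorithm to be bounded, and we show that the statement is false if they are left unrestricted.
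\end{abstract}

\section{Introduction}\label{sec:intro}

Hiring platforms and shared servers hand out work one task at a time, and they learn the duration of a task only after committing to it. A controller that seeks only reward will eventually send nearly all the work to a single group. To prevent this, Cayci, Gupta and Eryilmaz \cite{cge} score an allocation by a concave utility of the reward rates of the groups.

In their model, the controller assigns each task to one of $K$ groups and sets a deadline for it, until a time budget $B$ runs out. Their {\tt OLUM} Algorithm keeps a dual variable, or queue, for each group, and picks the group and deadline with the largest queue-weighted empirical reward rate. Their main result \cite[Theorem~1]{cge} states that for every $V>0$ and every constant feedback delay, the regret against stationary randomized policies is
\begin{equation}\label{eqn:original}
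O\Big(\sqrt{\frac{\log B}{B}}+\frac VB+\frac1V\Big).
\end{equation}
The proof in \cite{cge} characterizes the offline optimum by renewal theory and rewrites it as a constrained problem for time averages. It then identifies the best deadlines, proves a PAC bound for each decision, and bounds the queues by Hajek's theorem \cite{hajek}. Finally, it estimates the objective and the constraint violation for a fixed number of tasks, and passes to the random number of tasks by martingale concentration. The question we consider is how much of this is needed. Our contributions are the following.

\begin{enumerate}
\item \textbf{Learning errors without queue bounds:} An additive estimation error gets multiplied by the queues, which must then be bounded. We measure the \emph{relative} error of each decision instead, and shrink the competitor's rate vector by the same fraction. The resulting loss of utility does not involve the size of the queues.

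\item \textbf{One sum for the whole process:} We center the quadratic Lyapunov function at $V\nabla U(x)$, where $U$ is the total utility and $x$ is the algorithm's \emph{own} expected rate vector. Summing its increments until the budget runs out bounds the regret directly. No constraint violation or change of horizon remains to be treated.

\item \textbf{A stronger guarantee:} The logarithmic term in \eqref{eqn:original} disappears, and the competitor may be any causal policy. The entire proof is in Appendices~\ref{app:offline} and~\ref{app:regret}. The other two appendices prove complementary results and are not used in it.
\end{enumerate}

\textbf{Related Work:} The queues and auxiliary variables of {\tt OLUM} come from Neely's drift-plus-penalty method for renewal systems \cite{neely-renewal}; a simple convergence analysis for unit time slots is in \cite{neely-simple}. We know of no proof of \eqref{eqn:original} besides the one in \cite{cge}. The follow-up \cite{cze} treats a constrained linear objective under bandit feedback, and again uses hitting-time estimates and a tail bound on the number of tasks. The closest recent work is \cite{neely-adaptive}, which obtains square-root convergence for concave utilities in renewal systems. It analyzes a different algorithm, which sees the outcome of every option before choosing and keeps its queues bounded.

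Both of our devices adapt known ideas. The squared-distance potential is the standard one for online gradient descent \cite{zinkevich}, and queues are compared with an optimal Lagrange multiplier in \cite{huang-neely}. Our choice of center is the Fenchel-duality argument of Agrawal and Devanur \cite{ad14,ad15}, written without conjugate functions; see also \cite{blm}. The principle that a scheduler attaining a fixed fraction of the maximum weight should be compared with a correspondingly scaled rate region comes from the study of imperfect scheduling, notably by Lin and Shroff \cite{lin-shroff}. What we add is to apply this principle to the learning error, with a random fraction that changes from task to task, and to combine the two ideas in one stopped sum.

\section{Framework for Group-Fair Allocation}\label{sec:model}

We use the model of \cite{cge}. Let $\mathbb T$ be a set of $L<\infty$ positive deadlines. On task $n$, group $k\in[K]$ needs time $X_{k,n}>0$, and under deadline $t$ it earns $R_{k,n}(t)=\overline R_{k,n}\mathbb I\{X_{k,n}\le t\}\geq 0$. The outcomes $(X_{k,n},\overline R_{k,n})_{k\in[K]}$ are i.i.d.\ over $n$, and the rewards $R_{k,n}(t)$, $t\in\mathbb T$, are bounded. Let $b$ be a common upper bound for these rewards and the deadlines. Write
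\[
\mu_k(t)=\E[\min\{X_{k,1},t\}],\qquad \theta_k(t)=\E[R_{k,1}(t)],\qquad r_k(t)=\theta_k(t)/\mu_k(t),
\]
and let $r_k^*=\max_t r_k(t)$, $r^*=\max_k r_k^*$ and $\mu_*=\min_{k,t}\mu_k(t)>0$.

Let $\F_n$ be generated by the outcomes of all tasks before $n$ and the controller's independent random seed. A \emph{causal policy} $\pi$ makes an $\F_n$-measurable choice $(G_n,T_n)\in[K]\times\mathbb T$ for every $n\geq1$. Task $n$ then consumes time $c_n=\min\{X_{G_n,n},T_n\}$ and produces the reward vector $\bR_n=R_{G_n,n}(T_n)e_{G_n}$, where $e_k$ is the $k$-th unit vector. Thus,
\begin{equation}\label{eqn:means}
\E[c_n\mid\F_n]=\mu_{G_n}(T_n),\qquad
\E[\bR_n\mid\F_n]=\mu_{G_n}(T_n)\,r_{G_n}(T_n)\,e_{G_n}.
\end{equation}
The number of tasks started and the vector of \emph{reward rates} are
\[
N=\inf\Big\{n:\sum_{i=1}^n c_i>B\Big\},\qquad
\overline r^{\pi}=\frac1B\,\E\sum_{n=1}^N\bR_n .
\]

Each utility $U_k:\mathbb R\to\mathbb R$ is continuously differentiable, concave and nondecreasing, and $U(x)=\sum_kU_k(x_k)$. The regret of $\pi$ against a class $\Pi$ of policies is
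\[
{\tt REG}_\Pi^\pi(B)=\sup_{\pi'\in\Pi}U(\overline r^{\pi'})-U(\overline r^{\pi}).
\]
We write $\Pi_A$ for all causal policies, and $\Pi_S\subset\Pi_A$ for the stationary randomized policies, whose choices are i.i.d. Norms are Euclidean, and vector inequalities and positive parts are coordinatewise.

\section{A Bound on the Optimal Offline Policy}\label{sec:offline}

We never construct an optimal policy. It is enough to know that no policy beats the best weighted reward rate, apart from the overshoot of its last task.

\begin{proposition}[Time Accounting]\label{prop:offline}
For any causal policy $\pi$, the expected total time $S=\E\sum_{n=1}^Nc_n$ satisfies $B\le S\le B+b$ and $\E[N]\le S/\mu_*$. Moreover,
\begin{equation}\label{eqn:offline}
\ip{z}{\overline r^\pi}\le\Big(1+\frac bB\Big)\max_k z_kr_k^*\qquad\text{for all }z\geq0.
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:offline}, sums \eqref{eqn:means} as in Wald's identity.

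\section{Regret of Online Learning for Utility Maximization ({\tt OLUM})}\label{sec:online}

\textbf{Feedback model:} The outcomes of all groups on task $n$ become available for estimation at stage $n+\tau$, where $\tau\geq1$. Let $\widehat\mu_{k,m}(t)$ and $\widehat\theta_{k,m}(t)$ be the averages of $\min\{X_{k,i},t\}$ and $R_{k,i}(t)$ over $i\le m$.

\begin{definition}[{\tt OLUM} Algorithm \cite{cge}]\label{def:olum}
Fix $V>0$ and a closed interval $I\supseteq[0,r^*]$, and start from $Q_1=\mathbf 1=(1,\dots,1)$. For task $n$, choose
\[
\gamma_{k,n}\in\arg\max_{\xi\in I}\big\{VU_k(\xi)-Q_{k,n}\xi\big\},\qquad
(G_n,T_n)\in\arg\max_{(k,t)}\;Q_{k,n}\frac{\widehat\theta_{k,n-\tau}(t)}{\widehat\mu_{k,n-\tau}(t)},
\]
and update the queues by
\[
Q_{n+1}=(Q_n+Y_n)^+,\qquad Y_n=c_n\gamma_n-\bR_n .
\]
Ties, and the group and deadline for $n\le\tau$, are settled by any causal rule.
\end{definition}

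\textbf{Interpretation:} With $I=\mathbb R$, the first rule is the formula $\gamma_{k,n}=(U_k')^{-1}(Q_{k,n}/V)$ of \cite{cge}. The proof there treats the queue increments as bounded and the drift constant as independent of $V$ \cite[Lemmas~3 and~4]{cge}. We state this as a condition:
\begin{equation}\label{eqn:bounded}
|\gamma_{k,n}|\le\Gamma\quad\text{for a constant $\Gamma$ that does not depend on $n$, $V$ or $B$.}
\end{equation}
It holds automatically when $I$ is a fixed bounded interval, which is how the auxiliary variables are defined in \cite{neely-renewal}. Proposition~\ref{prop:counter} below shows that \eqref{eqn:original} can fail without it.

\begin{theorem}[Regret of {\tt OLUM}]\label{thm:regret}
Under \eqref{eqn:bounded}, there is a constant $C$, depending only on the task distributions, $\mathbb T$, $U$ and $\Gamma$, such that for all $V>0$, $\tau\geq1$ and $B\geq b$,
\[
{\tt REG}_{\Pi_S}^{\tt OLUM}(B)\le{\tt REG}_{\Pi_A}^{\tt OLUM}(B)\le C\Big(\frac VB+\frac1V+\frac\tau B\Big).
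\]
\end{theorem}

Since $V/B+1/V\geq2/\sqrt B$, the last term is absorbed when $\tau$ is constant, and \eqref{eqn:original} follows. The choice $V=\Theta(\sqrt{B/\log B})$ of \cite{cge} gives regret $O(\sqrt{\log(B)/B})$, and $V=\Theta(\sqrt B)$ gives $O(1/\sqrt B)$. The proof, with explicit constants, is in Appendix~\ref{app:regret}.

\section{Examples}\label{sec:examples}

The main examples in \cite{cge} are the $\alpha$-fair utilities $U_k(\xi)=w_k\xi^{1-\alpha}/(1-\alpha)$, with $\alpha,w_k>0$, read as $w_k\log\xi$ when $\alpha=1$. Their slope at zero is infinite, so they lie outside the class in Section~\ref{sec:model}. Our argument extends to them.

\begin{proposition}[$\alpha$-Fair Utilities]\label{prop:alpha}
Let $U$ be $\alpha$-fair, let $r_k^*>0$ for all $k$, and let $I=[0,\Gamma]$ with $\Gamma\geq r^*$. For fixed $\tau$ and $v>0$, there is a constant $C$ such that
\[
{\tt REG}_{\Pi_A}^{\tt OLUM}(B)\le C\Big(\frac VB+\frac1V\Big)\qquad\text{whenever $V\geq v$ and $B\geq CV$.}
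\]
\end{proposition}

As $B\to\infty$, this range includes every fixed $V$ and both tunings above. The proof is in Appendix~\ref{app:alpha}. Our second example shows that some restriction on the auxiliary variables is necessary.

\begin{proposition}[Unrestricted Auxiliary Variables]\label{prop:counter}
There is an instance of the model in Section~\ref{sec:model} for which {\tt OLUM} with $I=\mathbb R$ and $V=\Theta(\sqrt{B/\log B})$ is well defined for all large $B$, but $\liminf_{B\to\infty}{\tt REG}_{\Pi_S}^{\tt OLUM}(B)>0$.
\end{proposition}

In this instance, given in Appendix~\ref{app:counter}, the first update makes one queue too large to drain within the budget.

\section{Conclusion}

We proved the regret bound for {\tt OLUM} by shrinking the competitor to absorb the learning error and centering the potential at the algorithm's own marginal utilities. Full-information feedback enters only through Lemma~\ref{lemma:error}. Bandit feedback would require exploration, and is not covered here.

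\section*{Broader Impact}

This paper simplifies the analysis of an existing algorithm. The guarantee concerns the expected reward rates of groups, and does not address the treatment of individuals within a group.

\begin{thebibliography}{99}

\bibitem{cge} S.~Cayci, S.~Gupta, and A.~Eryilmaz, ``Group-fair online allocation in continuous time,'' arXiv:2006.06852, 2020.

\bibitem{hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol.~14, 1982.

\bibitem{neely-renewal} M.~J. Neely, ``Dynamic optimization and learning for renewal systems,'' arXiv:1011.5942, 2010.

\bibitem{neely-simple} M.~J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.

\bibitem{cze} S.~Cayci, Y.~Zheng, and A.~Eryilmaz, ``A Lyapunov-based methodology for constrained optimization with bandit feedback,'' in \emph{AAAI}, 2022. arXiv:2106.05165.

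\bibitem{neely-adaptive} M.~J. Neely, ``Adaptive utility optimization for stochastic renewal systems,'' arXiv:2610.14297, 2026.

\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{ICML}, 2003.

\bibitem{huang-neely} L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, 2011.

\bibitem{ad14} S.~Agrawal and N.~R. Devanur, ``Bandits with concave rewards and convex knapsacks,'' in \emph{EC}, 2014. arXiv:1402.5758.

\bibitem{ad15} S.~Agrawal and N.~R. Devanur, ``Fast algorithms for online stochastic convex programming,'' in \emph{SODA}, 2015. arXiv:1410.7596.

\bibitem{blm} S.~R. Balseiro, H.~Lu, and V.~Mirrokni, ``Regularized online allocation problems: Fairness and beyond,'' arXiv:2007.00514, 2020.

\bibitem{lin-shroff} X.~Lin and N.~B. Shroff, ``The impact of imperfect scheduling on cross-layer congestion control in wireless networks,'' \emph{IEEE/ACM Transactions on Networking}, vol.~14, 2006.

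\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, 1963.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:offline}}\label{app:offline}

On every sample path, $\sum_{n\le N}c_n\le B+b$. Since $\{n\le N\}\in\F_n$ and all terms are nonnegative, \eqref{eqn:means} gives
\[
B+b\geq S=\E\sum_{n=1}^N\mu_{G_n}(T_n)\geq\mu_*\E[N].
\]
Hence $N$ is finite almost surely, and so $S\geq B$. In the same way, for $z\geq0$,
\[
B\ip{z}{\overline r^\pi}=\E\sum_{n=1}^N\mu_{G_n}(T_n)\,z_{G_n}r_{G_n}(T_n)\le S\max_kz_kr_k^*,
\]
which gives \eqref{eqn:offline}. \qed

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

The proof has two steps. The first compares the algorithm with a shrunken competitor, and the second bounds the cost of shrinking. The amount of shrinking is the \emph{relative error} $\epsilon_n\in[0,1]$ of decision $n$, defined by
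\begin{equation}\label{eqn:eps}
Q_{G_n,n}\,r_{G_n}(T_n)=(1-\epsilon_n)\max_kQ_{k,n}r_k^*
\end{equation}
for $n\le N$. We set $\epsilon_n=0$ if the maximum is zero or $n>N$. Note that $\epsilon_n$ is $\F_n$-measurable.

\begin{lemma}\label{lemma:error}
Let $\nu$ be the smallest nonzero number among the $\mu_k(t)$ and $\theta_k(t)$, and let $\kappa=\nu^2/(8b^2)$. Then $\Prob(\epsilon_n>s)\le4KLe^{-\kappa(n-\tau)s^2}$ for $n>\tau$ and $0<s\le1$. Consequently,
\[
\sum_{n\geq1}\E\big[(\epsilon_n-1/V)^+\big]\le\tau+4KLV/\kappa .
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality \cite{hoeffding}, an average of $m$ i.i.d.\ variables in $[0,b]$ differs from its mean by more than $d$ with probability at most $2e^{-2md^2/b^2}$. A reward with mean zero is estimated exactly. So, outside an event of probability at most $4KLe^{-\kappa(n-\tau)s^2}$, each of the $2KL$ averages used at stage $n$ lies between $1-s/4$ and $1+s/4$ times its mean. Each empirical ratio then lies in $[\beta r_k(t),\,r_k(t)/\beta]$, where $\beta=\frac{1-s/4}{1+s/4}\geq1-s/2$. Whatever $Q_n\geq 0$ is, the empirical maximizer therefore attains at least a fraction $\beta^2\geq1-s$ of the true maximum. That is, $\epsilon_n\le s$.

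Summing the geometric series gives $\sum_n\Prob(\epsilon_n>s)\le\tau+4KL/(\kappa s^2)$. Integrating over $\min\{1,1/V\}\le s\le1$ gives the second claim.
\end{proof}

Let $u$ be the rate vector of an arbitrary causal policy, and let $x=\overline r^{\tt OLUM}$. Both are deterministic, and we must bound $U(u)-U(x)$. From now on, $c_n$, $\bR_n$, $N$ and $S$ refer to {\tt OLUM}. Set
\[
y_n=\frac{1-\epsilon_n}{1+b/B}\,u,\qquad q=V\nabla U(x)\geq0,\qquad \Phi_n=\tfrac12\|Q_n-q\|^2 .
\]

\textbf{Step 1.} Inequality \eqref{eqn:offline} with $z=e_k$ shows that $y_n\in[0,r^*]^K\subseteq I^K$. With $z=Q_n$, together with \eqref{eqn:eps}, it shows that $\ip{Q_n}{y_n}\le Q_{G_n,n}r_{G_n}(T_n)$ for $n\le N$. By \eqref{eqn:means}, this means
\begin{equation}\label{eqn:super}
\E[M_n\mid\F_n]\le0\quad\text{on }\{n\le N\},\qquad\text{where }M_n=\ip{Q_n}{c_ny_n-\bR_n}.
\end{equation}
The choice of $\gamma_n$, followed by the tangent bound $VU(\gamma_n)\le VU(x)+\ip{q}{\gamma_n-x}$, gives
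\begin{equation}\label{eqn:tangent}
VU(y_n)-\ip{Q_n}{y_n}\le VU(\gamma_n)-\ip{Q_n}{\gamma_n}\le VU(x)-\ip qx-\ip{Q_n-q}{\gamma_n}.
\end{equation}
By \eqref{eqn:bounded}, $\frac12\|Y_n\|^2\le D:=Kb^2(\Gamma+1)^2/2$. Taking a positive part cannot increase the distance to $q\geq0$. Expanding the square and then using \eqref{eqn:tangent}, we get
\begin{align}
\Phi_{n+1}-\Phi_n&\le D+\ip{Q_n-q}{c_n\gamma_n-\bR_n}\nonumber\\
&\le D-Vc_n\big(U(y_n)-U(x)\big)+M_n+\ip{q}{\bR_n-c_nx}.\label{eqn:drift}
\end{align}
Sum \eqref{eqn:drift} over $n\le\min\{N,m\}$ and take expectations. The left side is at least $-\Phi_1$, and the terms $M_n$ can be dropped by \eqref{eqn:super}. The remaining summands are bounded uniformly in $n$, and $\E[N]<\infty$, so we may let $m\to\infty$. The last term then contributes $\ip{q}{B\,\overline r^{\tt OLUM}-Sx}$, which is at most zero because $x=\overline r^{\tt OLUM}\geq 0$ and $S\geq B$. Hence,
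\begin{equation}\label{eqn:step1}
\E\sum_{n=1}^Nc_n\big(U(y_n)-U(x)\big)\le\frac{\Phi_1+D\,\E[N]}{V}.
\end{equation}

\textbf{Step 2.} Since $B\geq b$, we have $0\le u\le2r^*\mathbf 1$, so $0\le U(u)-U(0)\le H:=U(2r^*\mathbf 1)-U(0)$. Concavity along the segment from $0$ to $u$ gives
\begin{equation}\label{eqn:shrink}
U(u)-U(y_n)\le H(\epsilon_n+b/B).
\end{equation}
Because $c_n\epsilon_n\le c_n/V+b(\epsilon_n-1/V)^+$, Lemma~\ref{lemma:error} yields
\begin{equation}\label{eqn:step2}
\E\sum_{n=1}^Nc_n\big(U(u)-U(y_n)\big)\le HS\Big(\frac1V+\frac bB\Big)+Hb\Big(\tau+\frac{4KLV}{\kappa}\Big).
\end{equation}
The left sides of \eqref{eqn:step1} and \eqref{eqn:step2} add up to $S\,(U(u)-U(x))$. Divide by $S$, and use $S\geq B$, $\E[N]\le S/\mu_*$ and $2\Phi_1\le K+\|q\|^2$:
\begin{equation}\label{eqn:final}
U(u)-U(x)\le\frac{V\|\nabla U(x)\|^2}{2B}+\frac1V\Big(\frac K{2B}+\frac D{\mu_*}+H\Big)+\frac{Hb}{B}\Big(1+\tau+\frac{4KLV}{\kappa}\Big).
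\end{equation}
Finally, $0\le\nabla U(x)\le\nabla U(0)$, $B\geq b$ and $1+\tau\le2\tau$. Taking the supremum over $u$ proves the theorem. \qed

\begin{remark}\label{rem:variants}\normalfont
The same proof covers two other readings of the algorithm.

(i) Suppose \eqref{eqn:bounded} is dropped, but $W=\frac12\E\sum_{n\le N}\|Y_n\|^2$ is finite. Then each $Q_n\mathbb I\{n\le N\}$ is square integrable, and \eqref{eqn:step1} holds with $W$ in place of $D\,\E[N]$. So the theorem needs only $W=O(B+V^2)$.

(ii) Suppose the queues are also seen with delay, so that both choices in Definition~\ref{def:olum} use $\widetilde Q_n=Q_{\max\{1,n-\tau+1\}}$. Use $\widetilde Q_n$ in \eqref{eqn:eps}--\eqref{eqn:tangent}. Then \eqref{eqn:drift} gains the term $\ip{Q_n-\widetilde Q_n}{Y_n}\le2(\tau-1)D$, so \eqref{eqn:final} holds with $(2\tau-1)D$ in place of $D$.
\end{remark}

\section{Proof of Proposition \ref{prop:alpha}}\label{app:alpha}

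Write $\eta=V/B+1/V$ and $\overline r=\overline r^{\tt OLUM}$. Since $B\geq Cv$, we may assume that $B$ exceeds any given constant. Let $\rho$ maximize $U$ over $\Lambda=\{z\geq0:\sum_kz_k/r_k^*\le1\}$. Every maximizer has positive coordinates, because $U_k'(0+)=\infty$. By \eqref{eqn:offline} with $z_k=1/r_k^*$, all rate vectors lie in $(1+b/B)\Lambda$. Scaling the argument of $U$ changes its value by an increasing affine map, so no policy has utility above $U(u)$, where $u=(1+b/B)\rho$.

Repeat Appendix~\ref{app:regret} with this $u$, with $y_n=(1-\min\{\epsilon_n,\frac12\})\rho$, and with any deterministic $x\geq\overline r$ that has positive coordinates. We still have $\ip{q}{B\overline r-Sx}\le0$, and there are only two changes.
\begin{itemize}
\item Inequality \eqref{eqn:super} holds when $\epsilon_n\le\frac12$, since $\ip{Q_n}{\rho}\le\max_kQ_{k,n}r_k^*$. Otherwise $M_n\le b\ip{Q_n}{\rho}=O(n)$, since the increments of $Q_n$ are bounded. By Lemma~\ref{lemma:error}, $\sum_nn\,\Prob(\epsilon_n>\frac12)=O(1)$, so these terms add a constant to $\Phi_1$ in \eqref{eqn:step1}.
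\item Inequality \eqref{eqn:shrink} holds with $H$ the Lipschitz constant of $\lambda\mapsto U(\lambda\rho)$ on $[\frac12,2]$.
\end{itemize}
In place of \eqref{eqn:final} we obtain, with $C_0$ independent of $x$, $V$ and $B$,
\[
U(u)-U(x)\le\frac{V\|\nabla U(x)\|^2}{2B}+C_0\eta .
\]
For a constant $\delta\in(0,1)$, take $x_k=\max\{\overline r_k,\delta r_k^*\}$ and $C_\delta=\frac12\sum_kU_k'(\delta r_k^*)^2$. Then
\begin{equation}\label{eqn:alpha}
U(u)-U(x)\le C_\delta V/B+C_0\eta .
\end{equation}
If $x=\overline r$, this is the claim. Otherwise, for $B\geq b/\delta$, the point $x$ lies in the compact set
\[
F_\delta=\Big\{z\geq0:\ \sum_kz_k/r_k^*\le1+(K+1)\delta,\ \ \min_kz_k/r_k^*\le\delta\Big\},
\]
so the left side of \eqref{eqn:alpha} is at least $g(\delta)=U(\rho)-\max_{F_\delta}U$.

If $\alpha\geq1$, then $g(\delta)\to\infty$ as $\delta\to0$. Fix $\delta$ with $g(\delta)>1+C_0(1+1/v)$. For $B\geq\max\{1,C_\delta\}V$, this contradicts \eqref{eqn:alpha}, so $x=\overline r$.

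If $\alpha<1$, then $g(\delta)\to g(0)>0$ by continuity and compactness. Fix $\delta$ with $g(\delta)>0$. Now $x\ne\overline r$ forces $\eta\geq g(\delta)/(C_\delta+C_0)$. The claim then holds because the regret is at most the constant $U(2\rho)$. \qed

\begin{remark}\normalfont
If $\alpha\geq1$ and $c_n\geq c_*>0$, as for the Pareto completion times simulated in \cite{cge}, the conclusion also holds with $I=[0,\infty)$ when $v$ is large enough. To see this, let $h=w_kV(c_*/b)^\alpha$, which we may assume exceeds $\max\{1,2b\}$. Whenever $Q_{k,n}<h$, we have $\gamma_{k,n}>b/c_*$ and so $Y_{k,n}\geq0$. Until the queue first reaches $h$, it is therefore at least $1$, and $\gamma_{k,n}\le(w_kV)^{1/\alpha}=O(V)$. These initial increments are nonnegative and sum to $O(V)$. Afterwards $Q_{k,n}\geq h-b\geq h/2$, so $\gamma_{k,n}\le2b/c_*$. Thus $\sum_{n\le N}\|Y_n\|^2=O(V^2+N)$ and $\|Q_n\|=O(V+n)$. As in Remark~\ref{rem:variants}(i), this adds $O(V^2)$ to $\Phi_1$ in the proof above, which changes only $C_0$.
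\end{remark}

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Let $K=2$, $\mathbb T=\{1\}$, $\tau=1$ and $X_{k,n}=\overline R_{k,n}=1$, so that $N=\lfloor B\rfloor+1$. Define the utilities by
\[
U_1'(\xi)=\begin{cases}e^{-\xi},&\xi\le0,\\(1+\xi)^{-1/3},&\xi\geq0,\end{cases}
\qquad\qquad U_2'(\xi)=e^{-\xi}.
\]
Both derivatives are continuous decreasing bijections from $\mathbb R$ onto $(0,\infty)$. For large $B$, the first auxiliary vector is $(V^3-1,\log V)$. Whichever group receives the first task, $Q_{1,2}\in[V^3-1,V^3]$ and $Q_{2,2}\in[1,V]$.

Suppose that $n\geq2$, $V<Q_{1,n}\le V^3$ and $1\le Q_{2,n}\le V$. The estimates are exact, so group~1 receives task $n$. Its queue decreases by $1+\log(Q_{1,n}/V)\le1+2\log V$. The second queue is mapped by $\xi\mapsto\xi+\log(V/\xi)$, which increases from $1+\log V$ to $V$ on $[1,V]$, so it stays in $[1,V]$. Since $B\log V=o(V^3)$, these conditions persist until the budget runs out. Hence $\overline r^{\tt OLUM}\to(1,0)$.

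The stationary policy that picks group~2 with probability $p$ has rates tending to $(1-p,p)$. Since $U_2'(0)=1>2^{-1/3}=U_1'(1)$, we have $U(1-p,p)>U(1,0)$ for a small fixed $p>0$. \qed

\end{document}
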